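\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dv}[2]{\mathrm{div}(#1,#2)}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\ack}{\mathrm{ack}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{A Trichotomy for Non-Nested SMT-LIB Division over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the SMT-LIB semantics, division by zero is an uninterpreted function,
and this makes quantified real algebra undecidable. This paper determines
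which non-nested divisions are responsible. Fix a finite list of such
divisions and the quantifier block of each variable they contain. Consider all
prenex formulas that use only these divisions, with no restriction on their
other variables, free or bound. We attach a semialgebraic graph to the list
and prove that there are three cases. If the paths of the graph have bounded
length, the divisions can be eliminated in polynomial time, and satisfiability
is decidable. If the graph has arbitrarily long paths but is nowhere dense,
satisfiability is undecidable but definable in second-order arithmetic.
Otherwise satisfiability is $\Sigma^2_1$-complete and can express the
continuum hypothesis. The first case is also the only one in which we can
decide whether a formula depends on the values given to division by zero. The
same classification holds for non-nested applications of uninterpreted real
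functions of any arity.
\end{abstract}

\section{Introduction}
\label{section:intro}

The question taken up in this paper is which uses of division can be
supported, exactly as SMT-LIB \cite{SMTLIB} defines them, by a solver for
quantified polynomial constraints over the reals. In SMT-LIB, $\dv{a}{b}$ is
the usual quotient when $b\neq0$, while $\dv{\cdot}{0}$ is an arbitrary
function from $\R$ to $\R$. A solver must therefore search for a function as
well as for numbers. Brown \cite{Brown} showed that with quantifiers this
search is undecidable, and remarked that it is unclear how to tell troublesome
divisions from harmless ones. He proposed a different semantics,
fair-satisfiability, which is decidable. Under it, however, division is no
longer a function, so, as he points out, it does not suit SMT solvers or
theorem provers.

We keep the SMT-LIB semantics and locate the boundary. A \emph{pattern} is a
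finite list of non-nested divisions, with a quantifier block specified for
each of their variables. Each pattern has a graph, whose vertices are the
numbers that can get divided by zero and whose edges join numbers that a
formula can constrain together. Satisfiability for the formulas with a given
pattern is decidable if and only if the paths of this graph have bounded
length. In that case a polynomial solver can handle the formulas after a
simple translation. The undecidable patterns fall into two classes of very
different strength, according to whether the graph is nowhere dense. Nothing
in the proofs is special to unary functions, so we treat uninterpreted
functions of all arities at once.

The rest of this section reviews earlier work. Section~\ref{section:which}
defines patterns and their graphs and states the classification.
Section~\ref{section:algorithm} gives the translation.
Section~\ref{section:graphs} proves the structure theorems for semialgebraic
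graphs on which everything rests, and Sections~\ref{section:correct}
and~\ref{section:wild} use them to prove the classification.
Section~\ref{section:recognize} considers how far the three cases can be
recognized by an algorithm.

\subsection{What is known to go wrong}

Brown \cite[Section 1.4]{Brown} uses $\dv{z}{0}$ and $\dv{z+1}{0}$, with $z$
universally quantified, to force free variables to be integers, and so encodes
Hilbert's tenth problem. Jovanovi\'c \cite{Jovanovic} uses the same two terms
to define the floor function, and suggests either fixing the value of division
by zero or moving division to another logic. Brown also considers calling a
formula \emph{well-defined} if its truth value never depends on
$\dv{\cdot}{0}$. He observes that this property is undecidable, and goes on to
adopt a different definition. In this paper ``well-defined'' always has the
first meaning \cite[Definition 1]{Brown}.

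These arguments rely on the map $z\mapsto z+1$ being written into the
numerators. They say nothing about a list of divisions that was not designed
for the purpose.

\subsection{What is known to work}

Ackermann's reduction \cite{Ackermann} removes uninterpreted functions from
quantifier-free formulas. A function that is always applied to the same tuple
of universal variables can be removed by undoing Skolemization; this is the
single-invocation fragment of program synthesis \cite{Reynolds}. Both are
instances of our decidable case. Other decidable fragments restrict the shape
of the formula so that finitely many instances of its quantifiers suffice
\cite{GeMoura,Sofronie}, or weaken the arithmetic \cite{Boigelot}. They are
incomparable with ours, because we restrict only the function terms and allow
arbitrary polynomial constraints around them.

\subsection{Ideas from other areas}

Bounded path length (equivalently, bounded tree-depth) and nowhere density are
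central notions in the theory of sparse graphs \cite{Sparsity}. The closest
finite analogue of our first dividing line is a theorem of Elberfeld, Grohe
and Tantau \cite{EGT}: on a subgraph-closed class of finite graphs, monadic
second-order logic collapses to first-order logic exactly when tree-depth is
bounded. Our forks are named after the information forks that characterize
undecidability in distributed synthesis \cite{FinkbeinerSchewe}. Property (D)
of Section~\ref{section:graphs} is a counterpart, for algebraic independence
of coordinates, of Ivanov's description of model-theoretic independence in
nowhere dense graphs \cite{Ivanov,Flipping}. The way we use it resembles the
splitter game of \cite{GKS}. Schmerl \cite{Schmerl} has used real closed
subfields to decompose semialgebraic graphs for a coloring problem. We do not
rely on the theorems of these papers.

\section{Which divisions \emph{can} be supported?}
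\label{section:which}

A \emph{Tarski formula} is a first-order formula whose atoms are polynomial
constraints with rational coefficients. A set or function is \emph{definable}
if a Tarski formula defines it, and \emph{semialgebraic} if it can be so
defined with real parameters. Graphs are simple and undirected, paths do not
repeat vertices, and subgraphs need not be induced.

\subsection{Patterns}

Fix finitely many uninterpreted function symbols of arity at most $d$, where
$d\geq1$. A \emph{location} is one of these symbols together with a tuple of
real arguments. By numbering the symbols and padding with zeros, we regard a
location as a point of $\R^{d+1}$ whose first coordinate is one of finitely
many integers. An \emph{interpretation} is an arbitrary function $f$ from
locations to $\R$.

\begin{definition}[call]
A \emph{call} is a term of the form
$$\text{if } \delta \text{ then } g(p) \text{ else } e,$$
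where $\delta$ is a quantifier-free Tarski formula, $g$ is an uninterpreted
symbol, $p$ is a tuple of polynomials over $\Q$, and $e$ is a definable
function. Where $\delta$ holds, the call \emph{reads} the location
$\ell=(g,p)$.
\end{definition}

An ordinary application $g(p)$ is a call in which $\delta$ is always true. For
polynomials $p$ and $q$, the term $\dv{p}{q}$ is the call ``if $q=0$ then
$g(p)$ else $p/q$'', where $g$ stands for $\dv{\cdot}{0}$. A reader interested
only in division may take $d=1$ and identify a location with the value of a
numerator. Note that calls do not contain other calls.

\begin{definition}[pattern]
A \emph{pattern} $P$ is a list of calls $\tau_1,\ldots,\tau_m$ together with a
\emph{level} in $\{0,1,2,\ldots\}$ for each variable that occurs in them. The
class $L(P)$ consists of all formulas
$$F=\forall X_1\,\exists X_2\,\forall X_3\cdots[\varphi]$$
with free variables $X_0$ such that every variable of level $j$ belongs to
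$X_j$, and $\varphi$ is a boolean combination of polynomial constraints over
$\Q$ in the variables and in $\tau_1,\ldots,\tau_m$. The blocks, including
$X_0$, may be empty and may contain any number of further variables.
\end{definition}

We write $\delta_i$, $\ell_i$ and $e_i$ for the parts of $\tau_i$. The
\emph{solution set} $\sol(F)$ is the set of values of $X_0$ at which $F$ holds
under some interpretation. Thus $F$ is satisfiable if $\sol(F)\neq\emptyset$,
and well-defined if $\sol(F)\cap\sol(\neg F)=\emptyset$. Every prenex formula
with non-nested divisions belongs to some $L(P)$. When only satisfiability is
at issue, a leading existential block can be counted as part of $X_0$.

\subsection{Harmless patterns \ldots\ a first attempt}

It is natural to guess that a pattern is harmless just when, for each value of
the free variables, its calls can read only finitely many locations. One can
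then give each location a variable, as Ackermann does. This covers
quantifier-free formulas and constant numerators. It also covers a division
with a single quantified variable, as long as its denominator is not nullified
at any value of the free variables.

The guess is wrong. The next example also shows that counting divisions,
degrees or quantifiers will not repair it.

\begin{example}
\label{example:conic}
For $r\in\Q$ let $q=x_1^2-rx_1x_2+x_2^2-1$. Let $P_r$ consist of $\dv{x_1}{q}$
and $\dv{x_2}{q}$, with both variables at level $1$. Every $P_r$ reads
infinitely many locations. We will see that satisfiability for $L(P_r)$ is
decidable if and only if $r\in\{-1,0,1\}$.
\end{example}

\subsection{Harmless patterns \ldots\ a second attempt}

What matters is which locations can be constrained together. From now on $c$
denotes the variables of $P$ of level $0$, $x$ those of level $1$, and $y$ all
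the rest. Put
$$S(c,x)=\{\ell_i(c,x,y)\mid 1\leq i\leq m \text{ and } y \text{ satisfies }
\delta_i(c,x,y)\}.$$
This is the set of locations that can still be read once the free variables
and the first universal block have been given values.

\begin{definition}[interaction graph]
For each value of $c$, the graph $G_c$ has vertex set $\bigcup_xS(c,x)$, and
two distinct vertices are adjacent if they lie in a common set $S(c,x)$. The
\emph{interaction graph} $G$ of $P$ is the disjoint union of the $G_c$; its
vertices are the pairs $(c,a)$ with $a$ a vertex of $G_c$. The pattern is
\emph{tame} if there is a finite bound on the lengths of paths in $G$.
\end{definition}

The vertex set and edge relation of $G$ are definable. We also need the
following standard notion \cite{Sparsity}.

\begin{definition}
A graph is \emph{somewhere dense} if there is an $n\geq1$ such that, for every
$N$, it has a subgraph obtained from the complete graph $K_N$ by replacing the
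edges with internally disjoint paths of $n$ edges. Otherwise it is
\emph{nowhere dense}.
\end{definition}

\subsection{The classification}

\begin{theorem}
\label{theorem:main}
Let $P$ be a pattern with interaction graph $G$ and symbols of arity at most
$d$. Exactly one of the following holds.
\begin{enumerate}
\item $P$ is tame. Then each $F\in L(P)$ can be translated in polynomial time
into a Tarski formula that defines $\sol(F)$, and at each point of $\sol(F)$
the formula holds under a semialgebraic interpretation.
\item $G$ has arbitrarily long paths and is nowhere dense. Then satisfiability
for $L(P)$ is undecidable, and belongs to the class $\Sigma^1_{2d+1}$ of the
analytical hierarchy.
\item $G$ is somewhere dense. Then satisfiability for $L(P)$ is
$\Sigma^2_1$-complete, and $L(P)$ contains a formula whose satisfiability is,
provably in ZFC, equivalent to the continuum hypothesis.
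\end{enumerate}
\end{theorem}

Here $\Sigma^2_1$ is the existential level of third-order arithmetic. The
truth of all sentences of second-order arithmetic reduces to a problem in
case 3, so such a problem lies outside the analytical hierarchy.

The boundary of case 1 does not move when we vary the question.

\begin{theorem}
\label{theorem:equiv}
The following are equivalent for a pattern $P$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $P$ is tame.
\item Satisfiability is decidable for $L(P)$.
\item Satisfiability under a semialgebraic interpretation is decidable for
$L(P)$.
\item Satisfiability over some real closed field is decidable for $L(P)$.
\item Well-definedness is decidable for $L(P)$.
\item $\sol(F)$ is semialgebraic for every $F\in L(P)$.
\item Every $F\in L(P)$ that is unsatisfiable over $\R$ is unsatisfiable over
every real closed field.
\end{enumerate}
\end{theorem}

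Condition (g) says that first-order reasoning from the axioms of real closed
fields can refute every unsatisfiable formula of $L(P)$.

\begin{example}
We return to Example~\ref{example:conic}. Distinct numbers $a$ and $b$ are
adjacent when $q(a,b)=0$. A vertex $b$ has at most two neighbors, and if it
has two then their sum is $rb$. So every path obeys $v_{j+1}=rv_j-v_{j-1}$.
For $r=-1,0,1$ this recurrence has period $3,4,6$ respectively, and $P_r$ is
tame.

For other $r$, start the recurrence at $v_0=0$, $v_1=1$. Then
$q(v_j,v_{j+1})=0$ for all $j$. If the sequence took finitely many values, the
matrix of the recurrence would have finite order, and its rational trace $r$
would be an integer with $|r|\leq2$. But for $r=\pm2$ we have $|v_j|=j$. So
$G$ has an infinite component. Since all degrees are at most two, $P_r$ is in
case 2.
\end{example}

\begin{example}
The divisions $\dv{z}{0}$ and $\dv{z+1}{0}$ of \cite{Brown,Jovanovic}, with
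$z$ at level $1$, give a disjoint union of infinite paths, which is case 2.
The divisions $\dv{x_1}{0}$ and $\dv{x_2}{0}$, with both variables at level
$1$, give the complete graph on $\R$, which is case 3. The single division
$\dv{z}{0}$ is tame if $z$ has level $0$ or $1$, since there are no edges. If
$z$ has a higher level, the graph is again complete.
\end{example}

\begin{example}
Let $g$ be binary and let $x_1,x_2$ have level $1$. The calls $g(x_1,x_2)$,
$g(x_1,0)$, $g(0,0)$ form a tame pattern, because deleting the vertex $(0,0)$
leaves a disjoint union of stars. The calls $g(x_1,x_2)$, $g(x_1,0)$,
$g(0,x_2)$ are in case 3, because their graph contains an infinite complete
bipartite graph.
\end{example}

\section{Handling formulas with a tame pattern}
\label{section:algorithm}

The translation is a version of Ackermann's reduction played in rounds. In
each of $h$ rounds an opponent names a location and we answer with a value. We
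win if our answers satisfy $F$ at every value of $X_1$ for which only named
locations can be read.

\medskip
\begin{algorithm}[H]
\caption{$\ack(F,h)$}
\label{algorithm:ack}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a formula $F=\forall X_1\exists X_2\cdots[\varphi]$ in $L(P)$, and an
integer $h\geq0$}
\Output{a Tarski formula $A$ with free variables $X_0$ such that
(a) over any real closed field, if $F$ holds at $\alpha$ under some
interpretation, then $A$ holds at $\alpha$; and
(b) if no path of $G$ has more than $h$ vertices and $A$ holds at a real point
$\alpha$, then $F$ holds at $\alpha$ under a semialgebraic interpretation}
take new $(d+1)$-tuples of variables $v_1,\ldots,v_h$ and new variables
$u_1,\ldots,u_h,w_1,\ldots,w_m$\;
let $C=\forall y\bigwedge_i[\delta_i\Rightarrow\bigvee_j\ell_i=v_j]$
\quad[this says $S(c,x)\subseteq\{v_1,\ldots,v_h\}$]\;
\For{$i$ from $1$ to $m$}{
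let $E_i=[\neg\delta_i\wedge w_i=e_i]\vee\bigvee_j
[\delta_i\wedge\ell_i=v_j\wedge w_i=u_j\wedge\bigwedge_{j'<j}\ell_i\neq v_{j'}]$\;
}
let $\varphi'$ be $\varphi$ with each $\tau_i$ replaced by $w_i$\;
let $B_h=\forall X_1[\,C\Rightarrow\exists X_2\forall X_3\cdots
\exists w_1,\ldots,w_m[E_1\wedge\cdots\wedge E_m\wedge\varphi']\,]$\;
return $\forall v_1\exists u_1\cdots\forall v_h\exists u_h[B_h]$\;
\end{algorithm}
\medskip

For a fixed pattern the running time is polynomial in $h$ and the length of
$F$. The statement that $G$ has a path with $h+1$ vertices is a Tarski
sentence, so for a tame pattern a suitable $h$ can be found by trying
$h=0,1,2,\ldots$ in turn.

\begin{example}
Let $F=\forall x[\dv{x}{0}+a\cdot\dv{1-x}{0}=x]$, with $a$ free. The graph
matches $x$ with $1-x$, so we take $h=2$. If the opponent names $v_1\neq1/2$
and then $v_2=1-v_1$, we need
$$u_1+au_2=v_1\quad\text{and}\quad u_2+au_1=1-v_1.$$
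If the opponent names $1/2$, our first answer $u$ to it must satisfy
$(1+a)u=1/2$. There are no other constraints. So $\ack(F,2)$ is equivalent to
$a^2\neq1$, and this defines $\sol(F)$.
\end{example}

The algorithm is proved correct in Section~\ref{section:correct}, once the
necessary facts about graphs are in place.

\section{Proving properties of definable graphs}
\label{section:graphs}

In this section $G$ is any definable graph and $V$ is its vertex set. We use
the following standard facts \cite{Dries}.
\begin{itemize}[noitemsep]
\item \emph{Quantifier elimination.} From a Tarski formula one can compute a
quantifier-free one that is equivalent to it in all real closed fields. In
particular, all these fields satisfy the same Tarski sentences.
\item \emph{Definable choice.} For a definable family of non-empty sets there
is a definable function that selects an element of each, with the element
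depending only on the set. The same holds with ``semialgebraic'' in place of
``definable''.
\item \emph{Uniform finiteness.} The finite members of a definable family have
bounded size.
\end{itemize}

\subsection{Graphs without long paths}

The first lemma carries out the usual depth-first search definably.

\begin{lemma}
\label{lemma:forest}
Suppose that no path of $G$ has more than $h$ vertices. Then there is a
definable rooted forest on $V$, with at most $h$ vertices on each branch, such
that every edge of $G$ joins a vertex to one of its ancestors.
\end{lemma}
\begin{proof}
Because paths are bounded, lying in the same component is a definable relation
in every definable subgraph. Let $G^1=G$, and definably choose one
representative in each of its components. These are the roots. Given $G^j$ and
its representatives, delete the representatives to obtain $G^{j+1}$. A
component $D$ of $G^{j+1}$ lies in a component $D'$ of $G^j$. As $D'$ is
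connected, some vertex of $D$ is adjacent to the representative of $D'$.
Definably choose such a vertex to represent $D$, and let its parent be the
representative of $D'$.

A representative in $G^j$ and its ancestors form a path with $j$ vertices, so
$G^{h+1}$ is empty. Let $ab$ be an edge, with $a$ deleted from $G^j$ and $b$
deleted no earlier. Then $b$ lies in the component of $G^j$ that $a$
represents, so $a$ is an ancestor of $b$.
\end{proof}

\subsection{Forks}

We next show that a somewhere dense definable graph always has a definable
witness to its density.

\begin{definition}[fork]
A \emph{fork} in $G$ consists of an integer $n\geq1$ and definable injections
$\gamma_0,\gamma_n:\R\to V$ and $\gamma_1,\ldots,\gamma_{n-1}:\R^2\to V$, with
pairwise disjoint images, such that
$$\gamma_0(s),\ \gamma_1(s,t),\ \ldots,\ \gamma_{n-1}(s,t),\ \gamma_n(t)$$
is a path for all $s,t\in\R$.
\end{definition}

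To find forks we work with generic points. Fix an $\aleph_2$-saturated real
closed field $\K\supseteq\R$, and let $G(\K)$ be the graph defined over $\K$
by the formulas that define $G$. A \emph{base} is a countable real closed
subfield of $\K$. For a countable subfield $k$ and a finite tuple $a$, write
$k\gen{a}$ for the base consisting of the elements algebraic over $k(a)$, and
$\dim(a/k)$ for the transcendence degree of $k(a)$ over $k$. We use three more
standard facts \cite{Dries,Pillay}.
\begin{itemize}[noitemsep]
\item The elements of $k\gen{a}$ are the values at $a$ of the functions
definable with parameters in $k$.
\item If $\dim(s,t/k)=2$, then any subset of $\K^2$ that is definable over $k$
and contains $(s,t)$ contains an open box around it, and any function on
$\K^2$ definable over $k$ is continuous on some such box.
\item The dimension of a non-empty definable set is the largest value of
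$\dim(a/\Q)$ for a point $a$ of the set over $\K$.
\end{itemize}
For a subgraph $H$ of $G(\K)$, let $H-k$ be the result of deleting the
vertices that have all their coordinates in $k$. Only countably many vertices
are deleted, and each remaining vertex $a$ has $\dim(a/k)\geq1$.

\begin{definition}
$G$ has \emph{property (D)} if for every base $k$, any two vertices $a,b$ in
the same component of $G(\K)-k$ are dependent over $k$, meaning that
$\dim(a/k\gen{b})<\dim(a/k)$.
\end{definition}

The following lemma describes the effect of cutting with a generic hyperplane.

\begin{lemma}
\label{lemma:cut}
Let $k$ be a base, $v$ a finite tuple, and $w$ a subtuple of $v$ with
$\dim(w/k)>0$. There is a base $k'\supseteq k$ such that for every subtuple
$u$ of $v$,
$$\dim(u/k')=\begin{cases}
\dim(u/k)-1&\text{if $w$ is algebraic over $k(u)$,}\\
\dim(u/k)&\text{otherwise.}\end{cases}$$
\end{lemma}
\begin{proof}
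Take a tuple $\lambda$ of the same length as $w$ that is algebraically
independent over $k(v)$. Put $\mu=\sum_i\lambda_iw_i$ and
$k'=k\gen{\lambda,\mu}$. If $w$ is algebraic over $k(u)$, then $\mu$ is
algebraic over $k(u,\lambda)$. If it is not, there is a derivation $\partial$
of $k(v)$ that vanishes on $k(u)$ but not on every $w_i$. Extend it to
$k(v,\lambda)$ by $\partial\lambda_i=0$. Since the $\partial w_i$ lie in
$k(v)$, we have $\partial\mu=\sum_i\lambda_i\,\partial w_i\neq0$, and so $\mu$
is transcendental over $k(u,\lambda)$. Taking $u$ empty shows that $\mu$ is
transcendental over $k(\lambda)$. Hence
$\dim(u/k')=\dim(u,\mu/k\gen{\lambda})-1$ for every $u$. As
$\dim(u/k\gen{\lambda})=\dim(u/k)$, the lemma follows.
\end{proof}

\begin{lemma}
\label{lemma:fork}
If $G$ does not have property (D), then $G$ has a fork.
\end{lemma}
\begin{proof}
There are a base $k$ and a path $v=(v_0,\ldots,v_n)$ in $G(\K)-k$ whose ends
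are independent:
$$\dim(v_0,v_n/k)=\dim(v_0/k)+\dim(v_n/k).$$
Note that $n\geq1$. We enlarge $k$ repeatedly, keeping the ends independent
and every $\dim(v_i/k)$ positive.

While $\dim(v_0/k)\geq2$, apply Lemma~\ref{lemma:cut} with $w=v_0$. The
dimensions of $v_0$ and of $(v_0,v_n)$ drop by one. That of $v_n$ does not, by
independence, so the ends stay independent. If the dimension of some $v_i$
drops, then $v_0$ was algebraic over $k(v_i)$, so that dimension was at least
two and stays positive. Next treat $v_n$ in the same way. Both ends now have
dimension one. Finally, while $\dim(v/k)\geq3$, apply the lemma with $w=v$.
This affects only subtuples of dimension at least three. We arrive at
$\dim(v/k)=2$.

Every vertex of the path now has dimension one or two, and
$k\gen{v_0}\neq k\gen{v_n}$. List the vertices of dimension one in their order
along the path. Two successive members of the list generate different bases,
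and are therefore independent. Replace the path by the part between these two.
We then have elements $s,t$ with $\dim(s,t/k)=2$ such that
$$k\gen{v_0}=k\gen{s},\qquad k\gen{v_n}=k\gen{t},\qquad
k\gen{v_i}=k\gen{s,t}\quad(0<i<n).$$

So there are maps $\gamma_i$ and $\rho_i$, definable over $k$, with
$v_i=\gamma_i(s,t)$ and $\rho_i(\gamma_i(s,t))=(s,t)$ for $0<i<n$. The same
holds for $i=0$ with $s$ alone, and for $i=n$ with $t$ alone. The identities
involving the $\rho_i$, and the adjacency of consecutive $\gamma_i$, hold at
$(s,t)$ and hence on a box around it. In particular the $\gamma_i$ are
injective there. They are continuous near $(s,t)$ and the $v_i$ are distinct,
so on a smaller box their images are disjoint. Reparametrizing the two sides
of the box by $\K$ gives a fork of $G(\K)$, except that its defining formulas
contain parameters from $\K$.

The existence of parameter values for which these formulas define a fork is a
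Tarski sentence. It therefore holds in the field of real algebraic numbers.
Such numbers are definable, so $G$ has a fork.
\end{proof}

Call a graph \emph{rich} if it is a subdivision of a non-empty graph in which
every vertex has uncountable degree. An edge is allowed to remain undivided.

\begin{lemma}
\label{lemma:rich}
If $G$ has property (D), then $G(\K)$ has no rich subgraph.
\end{lemma}
\begin{proof}
Deleting countably many vertices from a rich graph destroys only countably
many vertices of the underlying graph, and only countably many edges at each
surviving vertex. So what remains has a connected rich subgraph.

If the lemma fails, there is therefore a base $k$ and a connected rich
subgraph $H$ of $G(\K)-k$. Choose them to minimize the largest value of
$\dim(a/k)$ for $a\in H$. Take any $b\in H$. Then $H-k\gen{b}$ has a connected
rich subgraph, and by (D) each of its vertices has smaller dimension over
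$k\gen{b}$ than over $k$. This contradicts minimality.
\end{proof}

\begin{theorem}
\label{theorem:dense}
For a definable graph $G$ the following are equivalent: $G$ is nowhere dense;
$G$ has no fork; $G$ has property (D).
\end{theorem}
\begin{proof}
Given a fork, we can join the vertices $\gamma_0(1),\ldots,\gamma_0(N)$ in
pairs by internally disjoint paths of $2n$ edges, using a different vertex
$\gamma_n(t)$ for each pair. So the first condition implies the second. The
second implies the third by Lemma~\ref{lemma:fork}. If $G$ is somewhere dense,
then by saturation $G(\K)$ contains a subdivision of the complete graph on
$\aleph_1$ vertices, and (D) fails by Lemma~\ref{lemma:rich}.
\end{proof}

\subsection{Graphs with long paths}

We will want to run a computation along a path while storing just one real
number at each vertex. For that purpose the next vertex must be determined by
a finite amount of information. The next theorem arranges this.

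\begin{lemma}
\label{lemma:degree}
Suppose that $G$ has property (D) and $V\neq\emptyset$. Then the set $V'$ of
vertices of infinite degree is definable and has smaller dimension than $V$.
\end{lemma}
\begin{proof}
$V'$ is definable by uniform finiteness. If it has the same dimension as $V$,
choose a point $a$ of $V'$ over $\K$ with $\dim(a/\Q)=\dim V$. By saturation,
$a$ has a neighbor $b$ that is not algebraic over $\Q(a)$. Then
$\dim(a,b/\Q)>\dim V\geq\dim(b/\Q)$, so $a$ is not algebraic over $\Q(b)$
either.

Let $H$ be the subgraph of $G(\K)$ formed by all edges in which neither end is
algebraic over the other. It is non-empty. If $ab$ is one of its edges, the
type of $b$ over $a$ is not algebraic, so it has uncountably many realizations
$b'$ in $\K$. Each $ab'$ is again an edge of $H$. Thus $H$ is rich, contrary
to Lemma~\ref{lemma:rich}.
\end{proof}

\begin{theorem}
\label{theorem:bounded}
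Every definable graph with arbitrarily long paths has a definable subgraph of
bounded degree with arbitrarily long paths.
\end{theorem}
\begin{proof}
If $G$ has a fork, take the union of its paths with $t=s$ or $t=s+1$. This is
a disjoint union of infinite paths. Otherwise $G$ has property (D), and we
prove the theorem for such graphs by induction on $\dim V$.

Let $V'$ be as in Lemma~\ref{lemma:degree}. By uniform finiteness, the
vertices outside $V'$ have degree at most some $\Delta$. If they induce a
subgraph with arbitrarily long paths, we are done. So assume that the paths
avoiding $V'$ have bounded length.

Call a path a \emph{link} if its ends are distinct vertices of $V'$ and its
inner vertices, if any, lie outside $V'$. Let $G'$ be the graph on $V'$ in
which the ends of each link are adjacent. Links have bounded length, so $G'$
is definable. A long path of $G$ meets $V'$ in many vertices, and these form a
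path of $G'$. So $G'$ has arbitrarily long paths.

We claim that $G'$ has property (D). Let $ab$ be an edge of $G'(\K)-k$, and
take a link from $a$ to $b$. If an inner vertex of the link had its
coordinates in $k$, then so would its finitely many neighbors. Continuing
along the link, so would $a$, which is false. Hence the link lies in
$G(\K)-k$. Each component of $G'(\K)-k$ is thus contained in a component of
$G(\K)-k$, which proves the claim.

By induction, $G'$ has a definable subgraph $H'$ with arbitrarily long paths
and degree at most some $\Delta'$. Definably choose one link for each edge of
$H'$, and let $H$ be the union of the chosen links. A vertex of $V'$ is never
an inner vertex of a link, so its degree in $H$ is at most $\Delta'$. The
other vertices have degree at most $\Delta$. Finally, $H$ has connected
subgraphs with arbitrarily many vertices, and in a graph of bounded degree
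this forces arbitrarily long paths.
\end{proof}

\section{Correctness of the translation}
\label{section:correct}

From here on, $G$ is again the interaction graph of a pattern $P$.

\begin{theorem}
\label{theorem:ack}
The output of $\ack(F,h)$ has the properties (a) and (b) stated in
Algorithm~\ref{algorithm:ack}.
\end{theorem}
\begin{proof}
Fix values of $X_0$, $X_1$ and the $v_j,u_j$ at which $C$ holds. Suppose an
interpretation $f$ satisfies $f(a)=u_j$ for each $a\in S(c,x)$, where $j$ is
the least index with $v_j=a$. Then, whatever the values of the later blocks,
$E_i$ says precisely that $w_i$ is the value of $\tau_i$ under $f$. So the
formula following ``$C\Rightarrow$'' in $B_h$ is equivalent to
$\exists X_2\forall X_3\cdots[\varphi]$ under $f$.

For (a), let $F$ hold at $\alpha$ under $f$. Answer $v_j$ with $u_j=f(v_j)$,
or with $0$ if $v_j$ is not a location. By the previous paragraph $B_h$ holds.

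For (b), definable choice gives semialgebraic functions $\sigma_j$ such that
the answers $u_j=\sigma_j(v_1,\ldots,v_j)$ always satisfy $B_h$ at $\alpha$.
Take the forest of Lemma~\ref{lemma:forest}, and let $c$ have its value from
$\alpha$. If $a$ is a vertex of $G_c$ and $a_1,\ldots,a_j=a$ is the branch
leading to it from a root, put
$$f(a)=\sigma_j(a_1,\ldots,a_j).$$
Put $f=0$ at all other locations. This interpretation is semialgebraic.

Consider any value of $X_1$. The set $S(c,x)$ is a clique of $G_c$, so it is
contained in one branch $a_1,\ldots,a_j$, with $j=0$ if it is empty. Let the
opponent name $a_1,\ldots,a_j$ in this order and then anything, and answer
using the $\sigma_i$. Then $C$ holds, and $u_i=f(a_i)$ for all $i\leq j$.
Since $B_h$ holds, the first paragraph shows that
$\exists X_2\forall X_3\cdots[\varphi]$ holds under $f$. Hence $F$ holds at
$\alpha$ under $f$.
\end{proof}

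\begin{corollary}
If $P$ is tame, then the conclusions in case 1 of Theorem~\ref{theorem:main}
hold, as do conditions (b)--(g) of Theorem~\ref{theorem:equiv}.
\end{corollary}
\begin{proof}
Let $h$ bound the number of vertices on a path. By Theorem~\ref{theorem:ack},
$\ack(F,h)$ defines $\sol(F)$. Moreover, satisfiability over some real closed
field, over $\R$, and under a semialgebraic interpretation are all equivalent
to the Tarski sentence $\exists X_0[\ack(F,h)]$. This leaves only (e).

We have $\neg F=\exists X_1[F']$, where
$F'=\forall X_2\exists X_3\cdots[\neg\varphi]$. The formula $F'$ belongs to
$L(P')$, where $P'$ is obtained from $P$ by lowering each positive level by
one. The part of the interaction graph of $P'$ belonging to a value $(c,x)$
has vertex set $S(c,x)$. This is a clique of $G_c$, so it has at most $h$
elements, and $P'$ is tame. Thus $F$ is well-defined if and only if
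$\ack(F,h)\wedge\exists X_1[\ack(F',h)]$ is unsatisfiable.
\end{proof}

\section{Proving the classification for patterns that are not tame}
\label{section:wild}

\subsection{Putting constraints on the edges}

Whatever the levels of its variables, a pattern lets us impose any definable
constraint along the edges of its graph.

\begin{lemma}
\label{lemma:edges}
Let $\chi(c,c')$ and $\psi(c,c',a,b,u,v)$ be Tarski formulas, where $c'$ is a
tuple of new variables. One can compute $F\in L(P)$, with free variables
$c,c'$, with the following meaning over every real closed field: $\chi$ holds,
and $\psi(c,c',a,b,f(a),f(b))$ holds whenever $a$ and $b$ are equal or
adjacent vertices of $G_c$.
\end{lemma}
\begin{proof}
If all levels are $0$ or $1$, we may simply take
$$F=\forall x\Big[\chi\wedge\bigwedge_{i,j}
[\delta_i\wedge\delta_j\Rightarrow\psi(c,c',\ell_i,\ell_j,\tau_i,\tau_j)]\Big].$$
Here and below, Tarski subformulas are first replaced by quantifier-free
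equivalents.

In general, definable choice gives functions $\iota(c,x,z)$ and $\eta(c,x,z)$
such that, when $z\in S(c,x)$, call number $\iota$ reads $z$ at $y=\eta$.
Split $y$ into its existential part $y^\exists$ and its universal part
$y^\forall$, split $\eta$ accordingly, and put
$$D=\Big[y^\exists=\eta^\exists\wedge\Big(y^\forall=\eta^\forall\Rightarrow
\bigvee_i[\iota=i\wedge\tau_i\neq w]\Big)\Big].$$
Let $Qy$ quantify $y$ as the levels prescribe. Since $\eta$ does not depend on
$y$, the formula $Qy[D]$ says that $f(z)\neq w$, provided $z\in S(c,x)$. Now
take
$$F=\forall x,a,b,u,v\ \exists z,w\ Qy\Big[\chi\wedge\Big(
\{a,b\}\not\subseteq S(c,x)\ \vee\ \psi\ \vee\
\big[(z,w)\in\{(a,u),(b,v)\}\wedge D\big]\Big)\Big].$$
With $z,w$ placed in $X_2$, this belongs to $L(P)$. The variables $y$ occur
only in $D$, so $Qy$ may be moved in front of $D$. Thus $F$ says that $\chi$
holds and that, for all $x$, all $a,b\in S(c,x)$ and all $u,v$, either $\psi$
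holds or $f(a)\neq u$ or $f(b)\neq v$.
\end{proof}

\subsection{Long paths give undecidability}

A \emph{machine} has finitely many states, one register and one parameter
$\varepsilon$. A \emph{configuration} is a state together with a register
value. The initial configuration is a definable function of $\varepsilon$. The
next configuration is a definable partial function of $\varepsilon$ and the
current one. The run \emph{accepts} on reaching a designated state, and
\emph{gets stuck} on reaching a non-accepting configuration with no successor.
All of this makes sense over any real closed field.

\begin{lemma}
\label{lemma:machine}
Suppose $P$ is not tame. From a machine $M$ one can compute $F_M\in L(P)$,
having $\varepsilon$ among its free variables, with these properties.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If the run with a real parameter $\varepsilon$ accepts, then $F_M$ is
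satisfiable with this $\varepsilon$, under an interpretation that is zero at
all but finitely many locations.
\item If the run with parameter $\varepsilon\in\K$ is infinite, then $F_M$ is
satisfiable over $\K$.
\item Over any real closed field, if $F_M$ is satisfiable with a given
$\varepsilon$, then the run with this $\varepsilon$ does not get stuck.
\item $F_M$ is false everywhere under the zero interpretation.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{theorem:bounded}, $G$ has a definable subgraph $H$ with
arbitrarily long paths and degree at most some $\Delta$. Let $H_c$ be its part
in $G_c$. Number the neighbors in $H$ of each vertex in lexicographic order.
Using disjoint intervals, fix a definable injective coding, by positive
numbers, of pairs consisting of a configuration and a \emph{pointer} in
$\{1,\ldots,\Delta\}$. By Lemma~\ref{lemma:edges} there is a formula $F_M$,
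with free variables $c,\varepsilon,a_0$, which says the following.
\begin{itemize}[noitemsep]
\item $a_0$ is a vertex of $H_c$, and $f(a_0)$ codes the initial configuration
with some pointer.
\item If $a$ is a vertex of $H_c$ and $f(a)$ codes a non-accepting
configuration with pointer $j$, then that configuration has a successor, $a$
has a $j$th neighbor $b$, and $f(b)$ codes the successor with some pointer.
\end{itemize}
For (i), write the run along a sufficiently long path of $H$, with each
pointer indicating the next vertex, and put $f=0$ elsewhere. For (ii), do the
same along an infinite path of $H(\K)$, which exists by saturation. For (iii),
follow the pointers from $a_0$ to read off the run. Property (iv) holds
because $0$ is not a code.
\end{proof}

\begin{theorem}
\label{theorem:undecidable}
If $P$ is not tame, then each of conditions (b)--(g) of
Theorem~\ref{theorem:equiv} fails.
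\end{theorem}
\begin{proof}
Let $M$ start with $\varepsilon$ in its register, subtract $1$ as long as the
value is at least $1$, and then accept if the value is $0$ and get stuck
otherwise. Over $\R$ it accepts for $\varepsilon\in\N$ and gets stuck for all
other $\varepsilon$. So $\sol(F_M)$ projects onto $\N$, and (f) fails. If we
remove the accepting step, every real run gets stuck, while the run with a
positive infinite $\varepsilon\in\K$ is infinite. So (g) fails.

For the rest we use two-counter programs, started with both counters zero.
They simulate Turing machines \cite{Minsky}, so no algorithm separates the
programs that halt and accept from those that halt and reject. We may assume
that a program increments, tests and decrements only its first counter, and
has an instruction that swaps the counters.

We simulate a program by a machine $M$, using the familiar device of storing
integers as digits. The machine gets stuck at once unless
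$0<\varepsilon\leq1$. It represents counters $n_1,n_2$ by the register value
$\rho=n_1+\varepsilon n_2$, and maintains the invariant
$$(n_1+1)\varepsilon\leq1\quad\text{and}\quad(n_2+1)\varepsilon\leq1.$$
Then $n_1=0$ exactly when $\rho<1$, and a decrement subtracts $1$. An
increment adds $1$ if $(\rho+2)\varepsilon\leq1$, which preserves the
invariant, and otherwise gets stuck. To swap, the machine replaces $\rho$ with
$\rho-1+\varepsilon^2$ as long as $\rho\geq1$, and then divides by
$\varepsilon$. After $j\leq n_1$ iterations,
$$\rho=(n_1-j)+\varepsilon n_2+\varepsilon^2j,\qquad
0\leq\varepsilon n_2+\varepsilon^2j<\varepsilon(n_2+1)\leq1.$$
So there are exactly $n_1$ iterations, and the result is
$n_2+\varepsilon n_1$. When the program rejects, the machine gets stuck.

If the program accepts, with counters never exceeding $N$, then $M$ accepts
with $\varepsilon=1/(N+3)$. In this case $F_M$ is satisfiable over $\R$ under
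a semialgebraic interpretation. If the program rejects, then $M$ gets stuck
for every $\varepsilon$ in every real closed field, and $F_M$ is unsatisfiable
over all of them. A decision procedure as in (b), (c) or (d) would therefore
separate the two kinds of program. So would one as in (e), because by (iv) the
formula $F_M$ is well-defined if and only if it is unsatisfiable.
\end{proof}

This completes the proof of Theorem~\ref{theorem:equiv}.

\subsection{The upper bound for nowhere dense graphs}

The idea is to play the game of Section~\ref{section:algorithm} for only $d$
rounds, but to give values at countably many locations in each round.

\begin{theorem}
\label{theorem:analytical}
If $G$ is nowhere dense, then satisfiability for $L(P)$ is in
$\Sigma^1_{2d+1}$.
\end{theorem}
\begin{proof}
Fix $F$ and a value $\alpha$ of $X_0$, which includes a value of $c$. At a
given value of $X_1$, the truth of $\exists X_2\forall X_3\cdots[\varphi]$
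depends only on the restriction of the interpretation to $S(c,x)$. Call a
partial interpretation \emph{consistent} if it makes this formula true at each
value of $X_1$ for which its domain contains $S(c,x)$. Then $\alpha\in\sol(F)$
if and only if there is a consistent interpretation of all the vertices of
$G_c$.

For a base $k\subseteq\R$ containing $c$, let $V_k$ be the countable set of
vertices of $G_c$ with coordinates in $k$. Define conditions $W_j(k,f)$ as
follows. Each requires $f$ to be consistent with domain $V_k$. For $j>0$ we
also require that, for every vertex $b$ of $G_c$, some extension $f'$ of $f$
satisfies $W_{j-1}(k\gen{b},f')$.

\emph{Claim.} Suppose $W_j(k,f)$ holds, and $U$ is a union of components of
$G_c-k$ whose vertices have dimension at most $j$ over $k$. Then $f$ has a
consistent extension to $V_k\cup U$.

We use induction on $j$. If $j=0$, then $U$ is empty. Let $j>0$. Each $S(c,x)$
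is a clique, so it meets at most one component of $G_c-k$. Consistent
extensions chosen separately for the components therefore have a consistent
union, and we may assume that $U$ is a single component. Choose $b\in U$, put
$k'=k\gen{b}$, and take an extension $f'$ satisfying $W_{j-1}(k',f')$. The set
$U-k'$ is a union of components of $G_c-k'$. By Theorem~\ref{theorem:dense},
$G$ has property (D), so the vertices of $U-k'$ have dimension at most $j-1$
over $k'$. By induction $f'$ extends consistently to $V_{k'}\cup U$.
Restricting to $V_k\cup U$ proves the claim.

Every vertex of $G_c$ has dimension at most $d$ over $k_0=\Q\gen{c}$. So if
$W_d(k_0,f_0)$ holds for some $f_0$, then $\alpha\in\sol(F)$. Conversely, the
restrictions of a satisfying interpretation meet all the conditions $W_j$.
Satisfiability is thus expressed with the quantifier prefix
$$\exists\alpha,f_0\ \forall b_1\ \exists f_1\ \cdots\ \forall b_d\ \exists f_d.$$

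It remains to check that these quantifiers range over reals and that the rest
is arithmetical. The base $\Q\gen{c,b_1,\ldots,b_j}$ is enumerated by applying
an effective list of all definable functions to $(c,b_1,\ldots,b_j)$. So $f_j$
is given by a sequence of reals, and hence coded by one real. Since $G$ is
nowhere dense, its cliques have at most some number $h$ of vertices. Therefore
$f_j$ is consistent if and only if, for all $i\leq h$ and all $v_1,\ldots,v_i$
in its domain, the formula $B_i$ of Algorithm~\ref{algorithm:ack} holds with
$u_1=f_j(v_1),\ldots,u_i=f_j(v_i)$. By quantifier elimination this condition
is arithmetical, uniformly in $F$. So are the conditions that each $b_j$ is a
vertex, that each sequence describes a function, and that $f_j$ extends
$f_{j-1}$.
\end{proof}

Theorems~\ref{theorem:undecidable} and~\ref{theorem:analytical} together prove
case 2 of Theorem~\ref{theorem:main}.

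\subsection{The lower bound for somewhere dense graphs}

A $\Sigma^2_1$ sentence asserts that there is a set $X$ of subsets of $\N$
satisfying a sentence of second-order arithmetic with a predicate for $X$. An
interpretation can be coded by such a set, so satisfiability is always
$\Sigma^2_1$. For the converse we must make do with what a fork provides,
namely constraints on two function values at a time.

\begin{lemma}
\label{lemma:two}
From a $\Sigma^2_1$ sentence one can compute a Tarski formula $\psi(s,t,u,v)$
such that the sentence is true if and only if some $g:\R\to\R$ satisfies
$\psi(s,t,g(s),g(t))$ for all $s,t\in\R$.
\end{lemma}
\begin{proof}
Put $Z=[0,1)$.

\emph{Step 1: simplifying the sentence.} Second-order arithmetic can be
interpreted in $(\R,+,\cdot,\N)$, with subsets of $\N$ coded by reals; see for
instance \cite[Section 3.2]{SAH}. Also, $\N$ is the only set $N$ such that
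$N\cap(-\infty,1)=\{0\}$ and $a\in N\Leftrightarrow a+1\in N$ for all
$a\geq0$. So our sentence may be taken to say that two subsets of $\R$ exist
with a given first-order property over the real field.

Transport this statement to $(0,1)$ by a definable bijection. Every definable
relation on $[0,1]$ is first-order expressible within $[0,1]$ from the
relations $a+b=e$ and $a^2=b$. Indeed, these give $0$, $1$, equality, order
and halving, and they give products because $e=ab$ is equivalent to
$e/2+a^2/4+b^2/4=(a/2+b/2)^2$. A polynomial inequality can then be written
with non-negative integer coefficients on both sides and divided by a power of
two so large that all partial sums lie in $[0,1]$.

The sentence now says that there are sets $Y_1,Y_2\subseteq Z$ for which a
first-order sentence $\theta$ holds in $[0,1]$. Here $\theta$ has variables
$x_1,\ldots,x_n$ and is built with $\neg$, $\wedge$ and $\exists$ from atoms
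$x_i+x_j=x_l$, $x_i^2=x_j$ and $x_i\in Y_j$.

\emph{Step 2: many unknowns in one function.} Consider unknown functions
$g_1,\ldots,g_N:Z\to\R$ and finitely many unknown subsets of $Z$. Call a
condition \emph{simple} if it says that, for all $z,w\in Z$, a definable
relation holds between $z$, $w$, one value $g_i(z)$, one value $g_j(w)$, and
the bits recording which of the sets contain $z$ and $w$.

Any finite list of simple conditions can be put in the form the lemma asks
for. Fix a definable injective coding of a real number and a vector of bits by
one real number. Let $g(i+z)$ code $g_i(z)$ together with the bits of $z$. For
$s=i+z$ and $t=j+w$, the formula $\psi$ requires $u$ and $v$ to be codes, to
have equal bits if $z=w$, and to satisfy the conditions that concern $g_i$ and
$g_j$. For other $s,t$ it requires nothing. Note that relations between
$g_i(z)$ and $g_j(z)$ are simple, by using the hypothesis $w=z$.

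\emph{Step 3: coding tuples.} Let $B=2^n+1$. Write $z_1,z_2,\ldots$ for the
base-$B$ digits of $z\in Z$, so that $z_1=\lfloor Bz\rfloor$ and the later
digits are those of $Bz-z_1$. The map $z\mapsto z_1$ is definable. Let
$\omega$ be a function from digits to $\N$, and let $\beta\geq2$ be an
integer. The function
$$E(z)=\sum_{j\geq1}\omega(z_j)\beta^{-j}$$
is the only one that satisfies the two simple conditions
$$|E(z)|\leq\max\omega,\qquad
w=Bz-z_1\ \Rightarrow\ \beta E(z)=\omega(z_1)+E(w).$$
Uniqueness follows by iterating the second condition. We may therefore use
finitely many functions of this form as if they were given.

Let $b_1(a),\ldots,b_n(a)$ be the lowest $n$ binary digits of a digit $a$, and
put $\omega_i(a)=\sum_{l\neq i}2^{l-1}b_l(a)$. We use the functions
$$\pi_i(z)=\sum_{j\geq1}b_i(z_j)2^{-j},\qquad
\kappa_i(z)=\sum_{j\geq1}\omega_i(z_j)B^{-j},$$
and the sums $\pi_{ij}=\pi_i+\pi_j$, which have the same form. Think of $z$ as
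coding the tuple $\pi(z)=(\pi_1(z),\ldots,\pi_n(z))\in[0,1]^n$.

No $\omega_i(z_j)$ equals $B-1$, so these are the digits of
$\kappa_i(z)\in Z$. Hence $\kappa_i(w)=\kappa_i(z)$ implies
$\pi_l(w)=\pi_l(z)$ for all $l\neq i$. Conversely, let $\xi\in[0,1]$ have a
binary expansion with digits $\xi_j$. The number $w$ with digits
$\omega_i(z_j)+2^{i-1}\xi_j\leq B-2$ satisfies $\kappa_i(w)=\kappa_i(z)$ and
$\pi_i(w)=\xi$. So the numbers $w$ with $\kappa_i(w)=\kappa_i(z)$ code exactly
the tuples that agree with $\pi(z)$ outside position $i$.

\emph{Step 4: evaluating $\theta$.} Besides $Y_1$ and $Y_2$, take an unknown
set $T_\phi$ for each subformula $\phi$ of $\theta$. We give simple conditions
that force $T_\phi=\{z\mid\phi\text{ holds at }\pi(z)\}$.
\begin{itemize}
\item For $x_i+x_j=x_l$, require
$z\in T_\phi\Leftrightarrow\pi_{ij}(z)=\pi_l(z)$. For $x_i^2=x_j$, require
$z\in T_\phi\Leftrightarrow\pi_i(z)^2=\pi_j(z)$.
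\item For $x_i\in Y_j$, require
$\pi_i(z)=w\Rightarrow[z\in T_\phi\Leftrightarrow w\in Y_j]$ and
$\pi_i(z)=1\Rightarrow z\notin T_\phi$.
\item For $\neg$ and $\wedge$, require $T_\phi$ to be the appropriate
complement or intersection.
\item For $\phi=\exists x_i[\phi']$, take a new set $I$ and a new function
$\sigma$ with values in $Z$, and require
\begin{align*}
z\in T_{\phi'}\wedge\kappa_i(z)=w&\ \Rightarrow\ w\in I,\\
z\in I\wedge\sigma(z)=w&\ \Rightarrow\ w\in T_{\phi'}\wedge\kappa_i(w)=z,\\
\kappa_i(z)=w&\ \Rightarrow\ [z\in T_\phi\Leftrightarrow w\in I].
\end{align*}
The first two lines hold for some $\sigma$ exactly when
$I=\kappa_i(T_{\phi'})$. By Step 3, the last line then defines $T_\phi$
correctly.
\end{itemize}
Finally, require $T_\theta=Z$. The resulting conditions can be met if and only
if $\theta$ holds for some $Y_1,Y_2$.
\end{proof}

\begin{theorem}
If $G$ is somewhere dense, then the conclusions in case 3 of
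Theorem~\ref{theorem:main} hold.
\end{theorem}
\begin{proof}
By Theorem~\ref{theorem:dense}, $G$ has a fork $\gamma_0,\ldots,\gamma_n$. The
union of its paths is connected, so it lies in a single $G_c$, and this value
of $c$ is definable. Given a $\Sigma^2_1$ sentence, take $\psi$ from
Lemma~\ref{lemma:two}. By Lemma~\ref{lemma:edges} we can compute $F\in L(P)$
that fixes $c$ and says the following about the path of the fork with
parameters $s,t$, for all $s$ and $t$.
\begin{itemize}[noitemsep]
\item On each edge but the last, $f$ has equal values at the two ends.
\item On the last edge, the values $u$ at its first end and $v$ at
$\gamma_n(t)$ satisfy $\psi(s,t,u,v)\wedge[s=t\Rightarrow u=v]$.
\end{itemize}
If $f$ satisfies $F$, then $f(\gamma_0(s))=f(\gamma_n(s))$ for all $s$, and
this common value $g(s)$ satisfies $\psi(s,t,g(s),g(t))$ for all $s,t$.
Conversely, given such a $g$, assign $g(t)$ to $\gamma_n(t)$, and $g(s)$ to
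$\gamma_0(s)$ and to each inner vertex $\gamma_i(s,t)$. This is unambiguous
because the maps are injective with disjoint images, and it satisfies $F$. So
satisfiability is $\Sigma^2_1$-complete.

The continuum hypothesis is equivalent to the $\Sigma^2_1$ sentence saying
that the subsets of $\N$ can be linearly ordered so that each has only
countably many predecessors. That the chosen formulas define a fork is a true
Tarski sentence, and hence provable. So ZFC proves that the corresponding $F$
is satisfiable if and only if the continuum hypothesis holds.
\end{proof}

This completes the proof of Theorem~\ref{theorem:main}.

\section{Recognizing the three cases}
\label{section:recognize}

We saw in Section~\ref{section:algorithm} that a tame pattern can always be
certified as tame by searching for $h$. The following theorem says what else
we know about detecting the cases.

\begin{theorem}
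\leavevmode
\begin{enumerate}[noitemsep]
\item A pattern of divisions is in case 3 if and only if the edge set of some
$G_c$ has dimension two. This is decidable.
\item A list of non-nested divisions is tame for every assignment of levels if
and only if each numerator takes finitely many values on the real zero set of
its denominator. This is decidable.
\item Tameness is undecidable for patterns of calls to one binary symbol.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For divisions, the vertex set of $G_c$ is a subset of $\R$, so it admits
no definable injection from $\R^2$. A fork must therefore have $n=1$, and its
edges form a set of dimension two. Conversely, an edge set of dimension two
contains an open box, and hence an infinite complete bipartite graph. The
existence of such a box for some $c$ is a Tarski sentence.

(2) If the numerators take finitely many values there, then the $G_c$ have
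boundedly many vertices. If not, putting every variable at level $2$ produces
an infinite clique. A definable subset of $\R$ is finite exactly when it
contains no interval, which is decidable.

(3) An element of the Brin--Thompson group $2V$ is given by two partitions of
$[0,1)^2$ into half-open dyadic rectangles and a matching between them. It
acts faithfully as a bijection $\theta$ of $[0,1)^2$ that agrees with a
rational affine map $\theta_D$ on each rectangle $D$ of the first partition.
Belk and Bleak \cite[Theorem 1.1]{BelkBleak}, building on Kari and Ollinger
\cite{KariOllinger}, proved that it is undecidable whether such an element has
finite order. Let $x$ be a pair of variables of level $1$. For each $D$, take
the calls ``if $x\in D$ then $g(x)$ else $0$'' and ``if $x\in D$ then
$g(\theta_D(x))$ else $0$''. The interaction graph joins $x$ to $\theta(x)$
whenever these differ. Its paths are bounded exactly when the orbits of
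$\theta$ have bounded size, that is, when $\theta$ has finite order.
\end{proof}

\section{Conclusion}

The undecidability of SMT-LIB division seemed to leave a polynomial solver
with two options: refuse quantified division, or give it another meaning. For
tame patterns neither is necessary. Division remains a function, and one
translation lets an ordinary quantifier elimination procedure compute solution
sets and decide whether the values of division by zero matter. Among classes
specified by a pattern, no others can be supported. This remains so if we ask
only for semialgebraic interpretations, or allow arbitrary real closed fields.
Beyond the tame patterns, a complete solver must either restrict the rest of
the formula or adopt a different semantics, such as Brown's.

The classification has limits. It concerns classes of formulas, and a
particular formula may be harmless even though its pattern is not tame, for
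example because it guards its denominators. The undecidability proof in case 2
uses additional free variables, and we have not determined the exact degree of
each problem in that case. Nested divisions can be flattened with new
quantified variables, but this enlarges the class, so the lower bounds do not
transfer back to the nested terms. Finally, we do not know whether tameness is
decidable for patterns that consist of divisions alone.

\end{document}
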